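\documentclass[onecolumn,draftcls,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bTheta}{\mathbf{\Theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{A Simple Error Analysis of On-the-Fly Distributed Tensor Decomposition Over MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Distributed tensor decomposition} (DTD) finds the principal sub-spaces of a tensor whose samples are held by many devices. In the on-the-fly communication-and-computing (FlyCom$^2$) framework of Chen, Larsson, and Huang, a server estimates these sub-spaces from random sketches summed over the air. Their main result bounds the decomposition error, in expectation and in probability, by means of eigenvector perturbation theorems and McDiarmid's inequality. In this work, we prove both bounds without these tools. The expected bound follows from Chebyshev's inequality on the spectrum of the sample covariance matrix, and the probabilistic bound from Jensen's and Markov's inequalities. In both, the sketching error is reduced by a factor equal to the principal dimension $r$. Two supplements remove the eigenvalue-separation condition from the expected bound once $8(r+2)$ sketch columns are received, and treat the exact law of the observations when the noise levels are unequal.
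\end{abstract}

\section{Introduction}
Data gathered by edge devices often have several attributes and are stored as tensors. Their low-dimensional structure is described by the Tucker decomposition, whose factors can be computed as principal eigenspaces of unfolding matrices~\cite{Kolda}. \emph{Distributed tensor decomposition} (DTD) seeks these eigenspaces without moving raw data to a server. For this task, Chen, Larsson, and Huang proposed \emph{on-the-fly communication-and-computing} (FlyCom$^2$)~\cite{CLH}. Devices stream random sketches~\cite{HMT} of their data, a \emph{multiple-input-multiple-output} (MIMO) channel adds the sketches, and the server applies \emph{principal component analysis} (PCA) to all that it has received. Under a separation condition on the sample eigenvalues, the excess error is bounded by a quantity inversely proportional to the number of sketches~\cite[Theorems 1 and 2]{CLH}.

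The analysis in~\cite{CLH} builds on the work of Loukas~\cite{Loukas}, who bounds the overlap of one sample eigenvector with one true eigenvector and evaluates the relevant Gaussian second moment. Also close to our subject is the work of Rei{\ss} and Wahl~\cite{RW} on the excess error of PCA for sub-Gaussian samples. Their Corollary~2.8 contains a sum of the same shape as the bound below, with a non-explicit constant and additional terms, and rests on projector calculus and eigenvalue concentration. More recently, asymptotic expansions of this error have been obtained from Schur complements~\cite{DLH}.

Two steps make the existing proof of the FlyCom$^2$ bounds long. The first is that the error is split over pairs of eigenvectors, each of which is handled by combining two perturbation theorems. The second is that the resulting quartic Gaussian polynomial lacks bounded differences, so it has to be expanded and truncated before McDiarmid's inequality can be tried. We avoid both steps by bounding the error by a single sum of squares. The contributions are as follows.
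\begin{itemize}
\item \emph{Expected Error Bound:} One application of Chebyshev's inequality controls the overlap of a non-principal direction with the whole estimated sub-space. This proves~\cite[Theorem 1]{CLH} in a few lines and saves a factor of $r$, the principal dimension.
\item \emph{Probabilistic Error Bound:} Jensen's inequality reduces the tail of the sum of squares to the moment generating function of a chi-square variable. This proves~\cite[Theorem 2]{CLH} for all values of its parameters, with the same saving.
\item \emph{Relaxed Assumptions:} The separation condition is removed from the expected bound when the sketch has at least $8(r+2)$ columns. The bounds are also extended to the exact observation law under unequal noise levels. The two main proofs use neither supplement.
\end{itemize}

Section~\ref{sec:model} fixes the model and the statements to be proved, and Section~\ref{sec:overview} explains the idea. The two bounds are presented in Section~\ref{sec:analysis} and the supplements in Section~\ref{sec:relax}. Section~\ref{sec:conclusion} concludes the paper, and the Appendix contains all proofs.

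\section{Models, Operations, and Metrics}\label{sec:model}
We recall the part of the system in~\cite{CLH} on which the error depends.

\subsection{Distributed Tensor Decomposition}
Each mode of the tensor is processed separately. Let $\bX$ be the global unfolding matrix of one mode, with $I$ rows, and write
$\bX\bX^{\top}=\sum_{k=1}^I\sigma_k^2\bu_k\bu_k^{\top}$, where $\bU_{\bX}=[\bu_1,\dots,\bu_I]$ is orthogonal. As in~\cite{CLH}, the principal singular values are equal:
\begin{equation*}
\sigma_1=\dots=\sigma_r>\sigma_{r+1}\geq\dots\geq\sigma_I\geq0,\qquad 1\leq r<I.
\end{equation*}
We write $g_j=\sigma_1^2-\sigma_j^2$ for the eigen-gaps and $\tau=\Tr(\bX\bX^{\top})$.

\subsection{Over-the-Air Sketching and Sub-space Detection}
In slot $\ell\leq t$, the server obtains the $I\times M$ matrix $\bX\mathbf{F}_{\ell}+\Re\{\mathbf{A}_{\ell}\mathbf{Z}_{\ell}\}^{\top}$. The receive beamformers $\mathbf{A}_{\ell}$ are given. The sketching matrices $\mathbf{F}_{\ell}$ have $\mathcal{N}(0,1)$ entries, the noise matrices $\mathbf{Z}_{\ell}$ have $\mathcal{CN}(0,\sigma^2)$ entries, and all entries are independent. Placing the observations side by side gives a matrix $\hat{\mathbf{Y}}$ with $n=tM\geq r$ columns. Each row of its noise part has covariance
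\begin{equation*}
\mathbf{N}=\frac{\sigma^2}{2}\,\Re\{\mathsf{diag}(\mathbf{A}_1\mathbf{A}_1^H,\dots,\mathbf{A}_t\mathbf{A}_t^H)\}.
\end{equation*}
Define $\lambda_k=\sigma_k^2+\Tr(\mathbf{N})/n$, $\mathbf{\Lambda}=\mathsf{diag}(\lambda_1,\dots,\lambda_I)$, and $T=\Tr(\mathbf{\Lambda})$. Then $\lambda_i-\lambda_j=g_j$ for $i\leq r<j$.

The server forms the whitened observation $\mathbf{\Phi}=\hat{\mathbf{Y}}\bD^{-1/2}$, where $\bD=(\tau\bI_n+I\mathbf{N})/T$. The rows of $\bU_{\bX}^{\top}\hat{\mathbf{Y}}$ are jointly Gaussian and uncorrelated, with covariances $\sigma_k^2\bI_n+\mathbf{N}$. Hence the rows of $\bU_{\bX}^{\top}\mathbf{\Phi}$ are independent centered Gaussian vectors with covariances
\begin{equation}\label{eq:exact}
\bC_k=(\sigma_k^2\bI_n+\mathbf{N})\bD^{-1}
=\lambda_k\bI_n+\Big(\sigma_k^2-\frac{\tau}{I}\Big)(\bD^{-1}-\bI_n).
\end{equation}
The theorems of~\cite{CLH} are set in the model~\cite[Eq.~(13)]{CLH}
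\begin{equation}\label{eq:model}
\boxed{\mathbf{\Phi}=\bU_{\bX}\mathbf{\Lambda}^{1/2}\bW,}
\end{equation}
where the $I\times n$ matrix $\bW$ has independent $\mathcal{N}(0,1)$ entries. By~\eqref{eq:exact}, this model is exact if and only if $\bD=\bI_n$, that is, if and only if $\mathbf{N}$ is a multiple of the identity. We work in~\eqref{eq:model}, with $\mathbf{\Lambda}$ determined by arbitrary beamformers as in~\cite{CLH}, and return to the general law~\eqref{eq:exact} in Section~\ref{sec:unequal}.

Let $\bR=\frac1n\mathbf{\Phi}\mathbf{\Phi}^{\top}$ have eigenvalues $\tilde\lambda_1\geq\dots\geq\tilde\lambda_I$ and orthonormal eigenvectors $\tilde{\bu}_1,\dots,\tilde{\bu}_I$. The detected sub-space is spanned by $\tilde{\bU}=[\tilde{\bu}_1,\dots,\tilde{\bu}_r]$.

\subsection{Error Metric}
The DTD error is $d(\tilde{\bU},\bX)=\|(\bI-\tilde{\bU}\tilde{\bU}^{\top})\bX\|_F^2$. Its excess over the error of centralized decomposition, and the bound on this excess given in~\cite{CLH}, are
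\begin{equation*}
\cE=d(\tilde{\bU},\bX)-\sum_{j>r}\sigma_j^2,
\qquad
B=\frac{4}{tM}\sum_{i=1}^r\sum_{j>r}\frac{\lambda_j^2+\lambda_j\Tr(\mathbf{\Lambda})}{\sigma_i^2-\sigma_j^2}.
\end{equation*}
The separation condition of~\cite{CLH} is
\begin{equation}\label{eq:delta}
\delta_{ij}=\frac{\min\{2|\tilde\lambda_i-\lambda_i|,\ \lambda_i-\lambda_j\}}{|\tilde\lambda_i-\lambda_j|}\leq2,\qquad\forall\, i\leq r<j,
\end{equation}
with $\delta_{ij}=\infty$ if the denominator vanishes. The condition depends on the sample, so it defines an event, which we denote by $\cG$. In~\cite{CLH}, it is used to bound $\cE$ sample by sample, after which moments are taken under the unconditioned Gaussian law. Thus $\cG$ is treated as if it were almost sure, a convention stated explicitly in~\cite[Section 4]{Loukas}. With the event written out, Theorems~1 and~2 of~\cite{CLH} assert that, for all $\epsilon\geq0$ and $\kappa\geq1$,
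\begin{align}
\E[\cE\,\mathbf{1}_{\cG}]&\leq B,\label{eq:goal1}\\
\Prob\big[\cG\cap\{\cE>(1+\epsilon)B\}\big]&\leq1-\Big(1-e^{-\frac{\epsilon^2}{2\kappa^8}}\Big)\,\mathsf{erf}\Big(\frac{\kappa}{\sqrt2}\Big)^{n(I-r)}.\label{eq:goal2}
\end{align}
We prove both with no assumption on $\Prob[\cG]$. The expectation without the indicator is treated in Section~\ref{sec:free}.

\section{Overview of the Approach}\label{sec:overview}
Fix a non-principal direction $\bu_j$. The numbers $\langle\tilde{\bu}_i,\bu_j\rangle^2$, $1\leq i\leq I$, sum to one, so they define a probability distribution on the sample eigenvalues. Its second moment about $\lambda_j$ is
\begin{equation}\label{eq:moment}
\sum_{i=1}^I(\tilde\lambda_i-\lambda_j)^2\langle\tilde{\bu}_i,\bu_j\rangle^2=\|(\bR-\lambda_j\bI)\bu_j\|^2,
\end{equation}
as is seen by expanding $\bu_j$ in the eigenvectors of $\bR$. The error caused by $\bu_j$ is $g_j$ times the mass on the first $r$ eigenvalues. Condition~\eqref{eq:delta} places these eigenvalues at distance at least $g_j/2$ from $\lambda_j$, so Chebyshev's inequality bounds their total mass. This is the classical residual argument for approximate eigenvectors (see, e.g.,~\cite[Ch.~11]{Parlett}). The pairwise analysis in effect keeps one term of~\eqref{eq:moment} at a time and therefore pays for the right side $r$ times.

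\section{DTD Error Analysis}\label{sec:analysis}
Both bounds are derived from the same random variable, which is introduced first.

\subsection{Expected Error Bound}
\begin{Lemma}\label{lem:pointwise}
\emph{On the event $\cG$,
\begin{equation}\label{eq:V}
\boxed{\cE\leq V\triangleq\sum_{j>r}\frac{4}{g_j}\|(\bR-\lambda_j\bI)\bu_j\|^2.}
\end{equation}}
\end{Lemma}
\begin{proof}
The proof is in Appendix~\ref{app:pointwise}.
\end{proof}

In the basis $\{\bu_k\}$, $V$ is a weighted sum of squares of centered entries of $\bR$. Adding their variances gives the first result.

\begin{Theorem}[Expected Error Bound]\label{thm:mean}
\emph{The excess error satisfies
\begin{equation*}
\E[\cE\,\mathbf{1}_{\cG}]\leq\E[V]=\frac{4}{tM}\sum_{j>r}\frac{\lambda_j^2+\lambda_j\Tr(\mathbf{\Lambda})}{\sigma_1^2-\sigma_j^2}=\frac{B}{r}.
\end{equation*}
In particular,~\eqref{eq:goal1} holds.}
\end{Theorem}
\begin{proof}
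The proof is in Appendix~\ref{app:mean}.
\end{proof}

The saved factor is $12$ in the experiments of~\cite{CLH}. It also gives the conditional bound $\E[\cE\mid\cG]\leq B$ whenever $\Prob[\cG]\geq1/r$.

\subsection{Probabilistic Error Bound}
A \emph{centered quadratic form} in a standard Gaussian vector $\bw$ is a variable $\bw^{\top}\mathbf{K}\bw-\Tr(\mathbf{K})$, where $\mathbf{K}$ is a fixed symmetric matrix. The variable $V$ is a sum of squares of such forms in the entries of $\bW$. The forms are dependent, which the following lemma allows.

\begin{Lemma}\label{lem:tail}
\emph{Let $V$ be any finite sum of squares of centered quadratic forms in a standard Gaussian vector. For every $x>0$,
\begin{equation*}
\Prob\big[V>x\,\E[V]\big]\leq\psi(x)\triangleq\min\left\{\frac1x,\ \frac{0.3}{\cosh(\sqrt{x}/2)-1}\right\}.
\end{equation*}}
\end{Lemma}
\begin{proof}
The proof is in Appendix~\ref{app:tail}.
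\end{proof}

\begin{Theorem}[Probabilistic Error Bound]\label{thm:prob}
\emph{For all $\epsilon\geq0$ and $\kappa\geq1$,
\begin{equation*}
\Prob\Big[\cG\cap\Big\{\cE>(1+\epsilon)\frac{B}{r}\Big\}\Big]\leq\psi(1+\epsilon)
\leq1-\Big(1-e^{-\frac{\epsilon^2}{2\kappa^8}}\Big)\,\mathsf{erf}\Big(\frac{\kappa}{\sqrt2}\Big).
\end{equation*}
In particular,~\eqref{eq:goal2} holds, since $n(I-r)\geq1$.}
\end{Theorem}
\begin{proof}
The proof is in Appendix~\ref{app:prob}.
\end{proof}

The second inequality only converts $\psi$ to the form used in~\cite{CLH}. Unlike the right side of~\eqref{eq:goal2}, $\psi$ does not deteriorate as $n$ or $I$ grows.

\begin{Remark}[Comparison with Bounded Differences]
\emph{The proof in~\cite[Appendix E]{CLH} truncates only the last $I-r$ rows of $\bW$, although the differences to be bounded involve all rows. Its final exponent also contains one squared difference, where McDiarmid's inequality has a sum of $n$. Neither step is needed for Theorem~\ref{thm:prob}.}
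\end{Remark}

\section{Error Bounds Under Relaxed Assumptions}\label{sec:relax}
The results of~\cite{CLH} are now proved. This section revisits their two assumptions, the condition~\eqref{eq:delta} and the model~\eqref{eq:model}.

\subsection{Removing the Separation Condition}\label{sec:free}
The indicator in~\eqref{eq:goal1} cannot always be dropped. Take $I=2$, $r=n=1$, and no noise. The detected direction is that of $\sigma_1\cos\varphi\,\bu_1+\sigma_2\sin\varphi\,\bu_2$ with $\varphi$ uniform, so
\begin{equation*}
\E[\cE]=\frac{g_2}{2\pi}\int_0^{2\pi}\frac{\sigma_2^2\sin^2\varphi}{\sigma_1^2\cos^2\varphi+\sigma_2^2\sin^2\varphi}\,\mathrm{d}\varphi=\sigma_2(\sigma_1-\sigma_2).
\end{equation*}
For $\sigma_1=1$ and $\sigma_2=0.1$, this equals $0.09$, while $B<0.042$. However, the indicator can be dropped after a number of slots that depends on neither the eigen-gaps nor $I$.

\begin{Proposition}\label{prop:free}
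\emph{In the model~\eqref{eq:model}, if $tM\geq8(r+2)$, then
\begin{equation*}
\E[d(\tilde{\bU},\bX)]\leq B+\sum_{j>r}\sigma_j^2.
\end{equation*}}
\end{Proposition}
\begin{proof}
The proof is in Appendix~\ref{app:free}.
\end{proof}

\subsection{Unequal Noise Levels}\label{sec:unequal}
In~\cite{CLH}, the numbers $\lambda_k$ enter~\eqref{eq:delta} as the eigenvalues of the covariance matrix $\E[\bR]$. Under the exact law~\eqref{eq:exact}, these eigenvalues are $\bar\lambda_k=\Tr(\bC_k)/n$, which differ from $\lambda_k$ in general. Accordingly, let $\bar{\cG}$ be the event~\eqref{eq:delta} with each $\lambda_k$ replaced by $\bar\lambda_k$. It equals $\cG$ whenever~\eqref{eq:model} is exact. Otherwise, our claim concerns $\bar{\cG}$ only. The bound $B$ needs no correction.

\begin{Proposition}\label{prop:unequal}
\emph{For arbitrary receive beamformers and the exact law~\eqref{eq:exact},
\begin{equation*}
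\E[\cE\,\mathbf{1}_{\bar{\cG}}]\leq\frac Br,\qquad
\Prob\Big[\bar{\cG}\cap\Big\{\cE>(1+\epsilon)\frac Br\Big\}\Big]\leq\psi(1+\epsilon),\quad\forall\,\epsilon\geq0.
\end{equation*}}
\end{Proposition}
\begin{proof}
The proof is in Appendix~\ref{app:unequal}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have derived both error bounds for FlyCom$^2$ from one sum of squares. Chebyshev's inequality shows that this sum dominates the excess error, its mean is a sum of scalar variances, and its tail follows from convexity. The argument also improves the sketching term by a factor of $r$.

Since the proofs use little about the observations, they may carry over to non-Gaussian sketching matrices. It would also be useful to know the smallest number of sketch columns for which the separation condition can be dropped.

\appendix
\subsection{Proof of Lemma~\ref{lem:pointwise}}\label{app:pointwise}
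Put $\omega_k=\|\tilde{\bU}^{\top}\bu_k\|^2$. Then $\sum_k\omega_k=r$ and $d(\tilde{\bU},\bX)=\sum_k\sigma_k^2(1-\omega_k)$. This gives the known identity (cf.~\cite[Lemma 2.6]{RW},~\cite[Lemma 2]{CLH})
\begin{equation}\label{eq:excess}
\cE=r\sigma_1^2-\sum_k\sigma_k^2\omega_k=\sum_{j>r}g_j\omega_j.
\end{equation}
Let $i\leq r<j$. If $|\tilde\lambda_i-\lambda_j|<g_j/2$, then $|\tilde\lambda_i-\lambda_i|>g_j/2$, so the numerator in~\eqref{eq:delta} is $g_j$ and $\delta_{ij}>2$. On $\cG$ we therefore have $|\tilde\lambda_i-\lambda_j|\geq g_j/2$, and the first $r$ terms of~\eqref{eq:moment} give
\begin{equation*}
\frac{g_j^2}{4}\,\omega_j\leq\|(\bR-\lambda_j\bI)\bu_j\|^2.
\end{equation*}
Substituting into~\eqref{eq:excess} proves the lemma.

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
Let $\bw_k$ be the $k$-th row of $\bW$. The coordinates of $(\bR-\lambda_j\bI)\bu_j$ in the basis $\{\bu_k\}$ are
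\begin{equation}\label{eq:entries}
\Delta_{kj}=\frac{\sqrt{\lambda_k\lambda_j}}{n}\langle\bw_k,\bw_j\rangle\quad(k\neq j),\qquad
\Delta_{jj}=\frac{\lambda_j}{n}\big(\|\bw_j\|^2-n\big).
\end{equation}
They are centered, with variances $\lambda_k\lambda_j/n$ and $2\lambda_j^2/n$. Summing over $k$ gives
\begin{equation*}
v_j\triangleq\E\big[\|(\bR-\lambda_j\bI)\bu_j\|^2\big]=\frac{\lambda_j^2+\lambda_jT}{n}.
\end{equation*}
Hence $\E[V]=\sum_{j>r}4v_j/g_j=B/r$, and $\cE\,\mathbf{1}_{\cG}\leq V$ by Lemma~\ref{lem:pointwise}.

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
We combine two familiar devices, the hyperbolic cosine of a norm (cf.~\cite{Pinelis}) and the chi-square series (cf.~\cite{LM}). The case $\E[V]=0$ is trivial, and the bound $1/x$ is Markov's inequality. For the other bound, discard the forms that vanish and rescale the rest to write
\begin{equation*}
\frac{V}{\E[V]}=\sum_mc_m\xi_m^2,\qquad c_m>0,\quad\sum_mc_m=1,
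\end{equation*}
where each $\xi_m$ is a centered quadratic form of variance one. After diagonalization, such a form is $\xi=\sum_l\alpha_l(\zeta_l^2-1)/\sqrt2$, with independent $\zeta_l\sim\mathcal{N}(0,1)$ and $\sum_l\alpha_l^2=1$. For $|y|<1$,
\begin{equation*}
L(y)\triangleq\ln\E\big[e^{y(\zeta_l^2-1)/2}\big]=-\frac{y+\ln(1-y)}{2}=\sum_{k\geq2}\frac{y^k}{2k}.
\end{equation*}
Since $\sum_l|\alpha_l|^k\leq1$ for $k\geq2$,
\begin{equation*}
\ln\E[e^{\pm\xi/2}]=\sum_lL(\pm\alpha_l/\sqrt2)\leq L(1/\sqrt2)=0.2604\ldots<\ln1.3.
\end{equation*}
The function $f(x)=\cosh(\sqrt x/2)-1$ is a power series in $x$ with nonnegative coefficients, so it is nonnegative, increasing, and convex on $[0,\infty)$. By Jensen's inequality,
\begin{equation*}
\E\big[f(V/\E[V])\big]\leq\sum_mc_m\E\big[\cosh(\xi_m/2)-1\big]\leq0.3.
\end{equation*}
Markov's inequality now gives the bound $0.3/f(x)$.

\subsection{Proof of Theorem~\ref{thm:prob}}\label{app:prob}
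By~\eqref{eq:entries}, Lemma~\ref{lem:tail} applies to the variable $V$ in~\eqref{eq:V}. Since $\cE\leq V$ on $\cG$ and $\E[V]=B/r$, the first inequality follows.

The second inequality compares two explicit scalar functions. Put $x=1+\epsilon$, $p(\kappa)=\mathsf{erf}(\kappa/\sqrt2)$, $q=1-p$, and $x_0=13\kappa^4/(6p(\kappa))$.

Suppose that $x\leq x_0$. The ratio $(1-e^{-y^2/2})/y$, $y>0$, tends to zero at both ends. At its maximum, $e^{y^2/2}=1+y^2$ and its value is $y/(1+y^2)$. By convexity of the exponential and $e^{9/8}<13/4$, this point has $y>3/2$, so the ratio is at most $6/13$. Taking $y=\epsilon/\kappa^4$ gives
\begin{equation*}
\Big(1-e^{-\frac{\epsilon^2}{2\kappa^8}}\Big)p(\kappa)\leq\frac{\epsilon}{x_0}\leq\frac{\epsilon}{x}=1-\frac1x\leq1-\psi(x).
\end{equation*}

Suppose that $x>x_0$. As $\psi$ decreases, it suffices to show that $\psi(x_0)\leq q(\kappa)$. We use the values $q(1)=0.3173\ldots$ and $q(2)=0.0455\ldots$, and the Mills-ratio bounds $\kappa\leq h(\kappa)\leq\kappa+1/\kappa$ for $h=-q'/q$ and $\kappa>0$~\cite{Gordon}.
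\begin{itemize}
\item Let $1\leq\kappa\leq2$. Concavity gives $p(\kappa)\leq\kappa p(1)$, so $\psi(x_0)\leq1/x_0\leq0.316/\kappa^3$. The function $\kappa^3q(\kappa)$ is log-concave because $h'=h(h-\kappa)\geq0$. It is thus at least $\min\{q(1),8q(2)\}>0.316$.
\item Let $\kappa\geq2$ and $y=\kappa^2/\sqrt2$, so that $e^{-y}<0.06$. Since $x_0\geq2\kappa^4$, we have $\psi(x_0)\leq0.6e^{-y}/(1-e^{-y})^2\leq0.7e^{-y}$. The function $q(\kappa)e^{y}$ exceeds $0.7$ at $\kappa=2$, and it increases because $h(\kappa)\leq\sqrt2\kappa$.
\end{itemize}
In both ranges, $\psi(x_0)\leq q(\kappa)$, as required.

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}
As in the analysis of Gaussian sketching in~\cite{HMT}, we condition on the first $r$ rows $\bW_1$ of $\bW$ and use inverse Wishart moments. Let $\bTheta=\bW_1\bW_1^{\top}/n$ have eigenvalues $\theta_1\geq\dots\geq\theta_r$, which are almost surely positive, and trace $\rho$. For $n\geq r+4$, one has $\E[\bTheta^{-1}]=m_1\bI$ and $\E[\bTheta^{-2}]=m_2\bI$, where~\cite{vonRosen}
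\begin{equation*}
m_1=\frac{n}{n-r-1},\qquad m_2=\frac{n(n-1)}{(n-r)(n-r-3)}\,m_1.
\end{equation*}

In the basis $\{\bu_k\}$, the leading block of $\bR$ is $\lambda_1\bTheta$. Cauchy interlacing gives $\tilde\lambda_i\geq\lambda_1\theta_i$, that is, $\tilde\lambda_i/\theta_i-\lambda_j\geq g_j$ for $i\leq r<j$. Applying~\eqref{eq:moment} to $\bR/\theta_i$ yields
\begin{equation*}
g_j^2\langle\tilde{\bu}_i,\bu_j\rangle^2\leq\big\|\theta_i^{-1}(\bR-\lambda_j\bI)\bu_j+\lambda_j(\theta_i^{-1}-1)\bu_j\big\|^2.
\end{equation*}
Given $\bW_1$, the coordinates~\eqref{eq:entries} remain centered and their variances sum to $v_j+\lambda_1\lambda_j(\rho-r)/n$. Summing over $i\leq r$,
\begin{equation*}
g_j^2\,\E[\omega_j\mid\bW_1]\leq\Big(v_j+\frac{\lambda_1\lambda_j}{n}(\rho-r)\Big)\Tr(\bTheta^{-2})+\lambda_j^2\,\Tr\big((\bTheta^{-1}-\bI)^2\big).
\end{equation*}
The norm and direction of a standard Gaussian vector are independent, so $\rho$ is independent of $\bTheta/\rho$. Also $\E[\rho]=r$, so $\E[(\rho-r)\rho^{-2}]=\E[(\rho-r)(\rho^{-2}-r^{-2})]\leq0$. Thus $\E[(\rho-r)\Tr(\bTheta^{-2})]\leq0$, and
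\begin{equation}\label{eq:free}
g_j^2\,\E[\omega_j]\leq r\big[m_2v_j+(m_2-2m_1+1)\lambda_j^2\big].
\end{equation}
Put $z=n/(n-r-2)\leq8/7$. Then $1\leq m_1\leq z$, and $m_2\leq z^2m_1\leq z^3$ because $(n-r)(n-r-3)\geq(n-r-2)^2$. Since $z^2<2$,
\begin{equation*}
m_2-2m_1+1\leq1-(2-z^2)m_1\leq z^2-1=(z^2+z)\frac{r+2}{n}.
\end{equation*}
Moreover, $T\geq(r+1)\lambda_j$ gives $(r+2)\lambda_j^2/n\leq v_j$. The right side of~\eqref{eq:free} is therefore at most $(z^3+z^2+z)rv_j\leq4rv_j$. By~\eqref{eq:excess}, $\E[\cE]\leq4r\sum_{j>r}v_j/g_j=B$.

\subsection{Proof of Proposition~\ref{prop:unequal}}\label{app:unequal}
Put $b_k=\sigma_k^2-\tau/I$ and $a=\Tr(\bD^{-1})/n$. Since $\Tr(\bD)=n$, we have $a\geq1$. By~\eqref{eq:exact}, $\bar\lambda_k=\lambda_k+(a-1)b_k$, so $\bar\lambda_i-\bar\lambda_j=ag_j$ for $i\leq r<j$. The argument of Appendix~\ref{app:pointwise} shows that, on $\bar{\cG}$,
\begin{equation*}
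\cE\leq\bar V\triangleq\sum_{j>r}\frac{4}{a^2g_j}\|(\bR-\bar\lambda_j\bI)\bu_j\|^2.
\end{equation*}
The coordinates of $(\bR-\bar\lambda_j\bI)\bu_j$ are again centered quadratic forms. By Lemma~\ref{lem:tail}, both claims follow once $\E[\bar V]\leq B/r$ is shown.

The coordinates have variances $\Tr(\bC_k\bC_j)/n^2$ for $k\neq j$ and $2\Tr(\bC_j^2)/n^2$ for $k=j$. As $\sum_k\bC_k=T\bI_n$, the sum $\bar v_j$ of these variances satisfies
\begin{equation*}
n\bar v_j=\frac{\Tr(\bC_j^2)+T\,\Tr(\bC_j)}{n}
=nv_j+(a-1)b_j(2\lambda_j+T)+\frac{b_j^2}{n}\Tr\big((\bD^{-1}-\bI)^2\big).
\end{equation*}
Each eigenvalue $\mu$ of $\bD$ is at least $\tau/T$, so $(\mu^{-1}-1)^2\leq\frac{T}{\tau}(\mu^{-1}-2+\mu)$. Together with $|b_j|\leq\tau$, this bounds the last term by $(a-1)|b_j|T$. Since $\max\{b_j,0\}\leq\lambda_j$,
\begin{equation*}
n\bar v_j\leq nv_j+2(a-1)\max\{b_j,0\}(\lambda_j+T)\leq(2a-1)\,nv_j\leq a^2nv_j.
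\end{equation*}
Hence $\E[\bar V]\leq\sum_{j>r}4v_j/g_j=B/r$.

\begin{thebibliography}{11}
\bibitem{Kolda} T.~G. Kolda and B.~W. Bader, ``Tensor decompositions and applications,'' \emph{SIAM Rev.}, vol.~51, no.~3, pp.~455--500, 2009.
\bibitem{CLH} X.~Chen, E.~G. Larsson, and K.~Huang, ``On-the-fly communication-and-computing for distributed tensor decomposition over MIMO channels,'' arXiv:2302.14297, 2023.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, no.~2, pp.~217--288, 2011.
\bibitem{Loukas} A.~Loukas, ``How close are the eigenvectors and eigenvalues of the sample and actual covariance matrices?'' arXiv:1702.05443, 2017.
\bibitem{RW} M.~Rei{\ss} and M.~Wahl, ``Non-asymptotic upper bounds for the reconstruction error of PCA,'' \emph{Ann. Statist.}, vol.~48, no.~2, 2020. Numbering follows arXiv:1609.03779.
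\bibitem{DLH} T.~H. Dinh, C.~T. Le, and M.~T. Ho, ``Spectral reduction of sample covariance matrices and applications to principal component analysis,'' arXiv:2612.16989, 2026.
\bibitem{Parlett} B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}. Philadelphia, PA: SIAM, 1998.
\bibitem{Pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, pp.~1679--1706, 1994.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, pp.~1302--1338, 2000.
\bibitem{Gordon} R.~D. Gordon, ``Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument,'' \emph{Ann. Math. Statist.}, vol.~12, no.~3, pp.~364--366, 1941.
\bibitem{vonRosen} D.~von Rosen, ``Moments for the inverted Wishart distribution,'' \emph{Scand. J. Statist.}, vol.~15, no.~2, pp.~97--109, 1988.
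\end{thebibliography}

\end{document}
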